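\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\bf The Exact Error Limit of Online Covariance Estimation Under Arbitrary Data Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a Gaussian graphical model from a stream starts from a covariance estimate, which an attacker can bias by rewriting a fraction $\eta$ of the data. We determine exactly how large the error in a covariance entry must be, and we attain that value online. In units of the standard deviation of the product of the two variables, the limit is $\sin(\pi\eta)/\sqrt{1+\sin^2(\pi\eta)}$ for $\eta\le 1/16$. For every $\eta<1/2$ it is given by a finite-dimensional maximization and is at most $\pi\eta$. The online bound of Yao and Sundaram has order $\sqrt\eta$ plus an initialization error that never decays, and the known batch bounds are linear in $\eta$ but not sharp. Our estimator keeps a fixed number of counters per entry, has no initialization error, and comes arbitrarily close to the limit, with a sampling error of optimal order uniformly in time. If the number of counters grows, however slowly, the limit is attained almost surely. No estimator does better, even with unlimited memory.
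\end{abstract}

\section{Introduction}
Networks of interacting variables are often described by Gaussian graphical models, whose edges are the nonzero entries of the precision matrix. Methods such as the graphical lasso \cite{glasso} and CLIME \cite{clime} recover these edges from an estimate of the covariance matrix, and their guarantees are driven by the error in its individual entries. When the data arrive sequentially and some of them are falsified, one therefore needs entrywise estimates that resist corruption and can be maintained without storing the stream.

Yao and Sundaram \cite{ys23} proposed such an estimator, building on the trimmed mean \cite{lm21,ys22}. Let $S^*$ be the true covariance and $\sigma_{ij}^2={S^*_{ij}}^2+S^*_{ii}S^*_{jj}$. For a corruption rate $\eta<1/32$ and a sufficiently long initialization period $t_0$, their Theorem~1 gives, with probability $1-\delta$,
\begin{equation}\label{eq:ys}
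|\hat S_{ij,t}-S^*_{ij}|\le \Big(\sqrt2+\frac{\sqrt6}{9}\Big)\sigma_{ij}\sqrt{\frac{\log(4/\delta)}{t}}+\frac{43\sqrt2}{12}\,\sigma_{ij}\sqrt{8\eta+\frac{12\log(4/\delta)}{t_0}} .
\end{equation}
Other sequential methods include confidence sequences under moment bounds \cite{wr23}, streaming covariance estimation with outlier detection \cite{ggrs26}, and streaming filters \cite{dkpp22}. The last of these reach relative Frobenius error $O(\eta\log(1/\eta))$ when the corrupted stream is itself i.i.d.

For batch Gaussian data the right order is known to be $\eta$. Loh and Tan \cite{lt} proved an entrywise bound of this order under cellwise contamination. Operator norm bounds that are optimal up to constant factors appear in \cite{cgr18,mz23}, and nearly optimal Frobenius bounds under constraints appear in \cite{ojn26}. Exact results on bias exist for location \cite{huber64} and for particular estimators or classes of estimators of scale \cite{mz89}, correlation \cite{huber81} and scatter \cite{adrover98,ar25}. To our knowledge, the smallest error that an arbitrary estimator can guarantee for a covariance entry has not been determined, even offline.

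In this paper we determine that error and attain it online. For any $\gamma\in(0,1)$ and any $\eta<1/2$, we replace \eqref{eq:ys} by
\begin{equation}\label{eq:intro}
|\hat S_{ij,t}-S^*_{ij}|\le \sigma_{ij}\,B\big((1+\gamma)(\eta+\epsilon_t)\big),\qquad
\epsilon_t=O\bigg(\sqrt{\frac{\log\log t+\log(K/\delta)}{t}}\bigg),
\end{equation}
where $K$ is the number of counters per entry and does not depend on $t$. The function $B$ satisfies $B(\eta)\le\pi\eta$, and
\[
B(\eta)=\frac{\sin(\pi\eta)}{\sqrt{1+\sin^2(\pi\eta)}}\qquad\text{for }\eta\le 1/16 .
\]
No estimator has a limiting error below $B(\eta)\sigma_{ij}$ for all $S^*$.

The link between robustness and a modulus of continuity is classical \cite{huber64,dl88,hs93}. So are the comparison of models on likelihood-ratio sets \cite{yatracos85} and adaptation by intersecting intervals \cite{lepskii90}. We use all three. The main new step is the evaluation of the modulus, through a sharp inequality for the total variation distance between bivariate Gaussians; the general estimates of that distance in \cite{dmr18} lose constant factors. The second step shows that a histogram of fixed size loses only a factor $1+\gamma$ in this distance, so that bounded memory creates no additive error.

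\section{Problem Definition}
The clean vectors $X_t=[x_{1,t},\dots,x_{p,t}]^T$, $t=1,2,\dots$, are independent with law $\mathcal N(0,S^*)$, where $S^*\succ0$ is otherwise arbitrary. The estimator receives $\tilde X_t$ in place of $X_t$. The replacements are chosen by an adversary who knows $S^*$, the algorithm, and the entire clean sequence, including its future.

A product $\tilde x_{i,k}\tilde x_{j,k}$ counts as corrupted if either factor has been altered. The corruption level at time $t$ is
\[
\eta_t=\max_{i,j}\ \frac1t\,\big|\{k\le t:\ (\tilde x_{i,k},\tilde x_{j,k})\ne(x_{i,k},x_{j,k})\}\big| .
\]
The condition $\eta_t\le\eta$ is the $\eta$-corruption of \cite{ys23}. It covers the replacement of $\eta t$ whole vectors, as well as the replacement of $\eta t/2$ observations of each variable at unrelated times.

As in \eqref{eq:ys}, we measure the error in $S^*_{ij}$ in units of $\sigma_{ij}$. Our goal is to make it as small as possible at all times, while keeping only a short summary of the past.

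\section{Background}
Each entry $(i,j)$ with $i\le j$ is treated separately. If $i<j$, let $q=2$ and $Y_t=[x_{i,t},x_{j,t}]^T$. If $i=j$, let $q=1$ and $Y_t=x_{i,t}$. Write $\Sigma^*$ for the covariance of $Y_t$ and $\tilde Y_t$ for its observed version. For a positive definite $q\times q$ matrix $\Sigma$, set
\[
\mu(\Sigma)=\Sigma_{1q},\qquad \sigma(\Sigma)=\sqrt{\Sigma_{1q}^2+\Sigma_{11}\Sigma_{qq}},
\]
so that $\mu(\Sigma^*)=S^*_{ij}$ and $\sigma(\Sigma^*)=\sigma_{ij}$.

Let $V(\Sigma,\Sigma')$ be the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$, and let
\[
R(\Sigma,\Sigma')=\frac{|\mu(\Sigma)-\mu(\Sigma')|}{\sigma(\Sigma)+\sigma(\Sigma')} .
\]
Any real number has normalized error at least $R(\Sigma,\Sigma')$ for one of the two matrices. Moreover, two laws at distance $2\eta$ can be made equal by changing mass $\eta$ in each. This leads to the modulus of continuity
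\begin{equation}\label{eq:B}
B(\eta)=\sup\{R(\Sigma,\Sigma'):\ \Sigma,\Sigma'\in\mathbb R^{2\times2}\text{ positive definite},\ V(\Sigma,\Sigma')\le2\eta\},\qquad\eta\ge0,
\end{equation}
in the spirit of \cite{dl88,hs93}. It is nondecreasing.

We use four standard facts.
\begin{itemize}
\item[(F1)] Centered jointly Gaussian variables with correlation $\rho$ have the same sign with probability $\frac12+\frac1\pi\arcsin\rho$ (Sheppard's formula).
\item[(F2)] The empirical distribution function of $n$ i.i.d. variables is uniformly within $x$ of the true one with probability at least $1-2e^{-2nx^2}$ \cite{massart90}.
\item[(F3)] For i.i.d. $U_k\in[0,1]$, $\Prob(\max_{t\le n}|\sum_{k\le t}(U_k-\E U_k)|\ge x)\le2e^{-2x^2/n}$ \cite{hoeffding63}.
\item[(F4)] The positivity sets of a linear space of functions of dimension at most four cut at most $\sum_{l\le4}\binom Kl\le K^4$ subsets from $K\ge3$ points \cite[Ch.~4]{dl01}.
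\end{itemize}

\section{Online Robust Covariance Estimation}\label{sec:alg}
The estimator uses the first $t_0$ observations to choose rough coordinates. It then keeps a histogram in those coordinates and computes its output from the counts. Its parameters are $t_0$, a corruption bound $\eta\in[0,1/2)$, a failure probability $\delta\in(0,1)$ and a tolerance $\gamma\in(0,1)$. Put
\[
\nu=(1-2\eta)/4,\qquad \Lambda=(2/\nu)^8 .
\]

\subsection{Online Histogram}
Write $\tilde Y_k=[\tilde y_{1,k},\tilde y_{2,k}]^T$. At time $t_0$, compute the following medians over $k\le t_0$:
\[
a_0=\operatorname{med}|\tilde y_{1,k}|,\qquad \beta_0=\operatorname{med}\frac{\tilde y_{2,k}}{\tilde y_{1,k}},\qquad c_0=\operatorname{med}\Big|\frac{\tilde y_{2,k}}{\tilde y_{1,k}}-\beta_0\Big| .
\]
A ratio with zero denominator is read as $0$. Round $a_0$ and $c_0$ up to integer powers of two, $a$ and $c$, and let $n$ be an integer nearest to $\beta_0/c$. Define
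\begin{equation}\label{eq:W}
W=\frac1a\begin{bmatrix}1&0\\-n&1/c\end{bmatrix}\quad(q=2),\qquad W=\frac1a\quad(q=1).
\end{equation}
If $a_0$ or $c_0$ vanishes, take $W=I$. We call any matrix of the form \eqref{eq:W}, with $a,c\in2^{\mathbb Z}$ and $n\in\mathbb Z$, a \emph{frame}.

Let $\mathcal G=\{-L,-L+h,\dots,L\}^q$, with $L$ and $h$ given by Lemma~\ref{lem:grid} below, and let $K=(2L/h+1)^2\ge|\mathcal G|$. Write $[x]$ for the result of rounding each coordinate of $x$ to the nearest grid value. For every $z\in\mathcal G$, the algorithm counts the times $k\le t$ with $[W\tilde Y_k]=z$. Dividing the counts by $t$ gives a distribution $\hat P_t$ on $\mathcal G$.

\subsection{Computing the Estimate}
The candidate covariances are
\[
\mathcal M=\{\Sigma:\ \Lambda^{-1}I\preceq W\Sigma W^T\preceq\Lambda I\}.
\]
For $\Sigma\in\mathcal M$, let $P_\Sigma$ be the law of $[WY]$ when $Y\sim\mathcal N(0,\Sigma)$ and $W$ is held fixed. Let $\mathcal A$ consist of the sets $\{z\in\mathcal G:z^THz>\tau\}$, with $H$ symmetric and $\tau\in\mathbb R$. The misfit of a candidate is
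\[
d_t(\Sigma)=(1+\gamma)\max_{A\in\mathcal A}|\hat P_t(A)-P_\Sigma(A)| .
\]
Given a width function $\psi$, each candidate proposes the interval
\begin{equation}\label{eq:I}
I_t(\Sigma)=\big\{s\in\mathbb R:\ |s-\mu(\Sigma)|\le\sigma(\Sigma)\,\psi(d_t(\Sigma))\big\}.
\end{equation}
We will show that these intervals have a common point. The output $\hat S_{ij,t}=\hat S_{ji,t}$ is the midpoint of their intersection, or $0$ if the intersection is $\mathbb R$.

We consider two width functions. Set
\begin{equation}\label{eq:eps}
\epsilon_t=\sqrt{\frac1t\log\frac{8K^5\log_2^2(2t)}{\delta}},\qquad r_t=(1+\gamma)(\eta+\epsilon_t).
\end{equation}
The \emph{tuned} rule takes $\psi(d)=B(r_t)$ for $d\le r_t$. The \emph{adaptive} rule takes $\psi(d)=\pi d/(1-5d)$ for $d<1/5$. In both rules $\psi=\infty$ elsewhere. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[ht]
\SetKwInOut{Parameter}{Parameter}
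\Parameter{$t_0,\eta,\delta,\gamma$, and the rule $\psi$}
\KwIn{$\tilde Y_1,\tilde Y_2,\dots$}
Store $\tilde Y_1,\dots,\tilde Y_{t_0}$ and compute $W$ from \eqref{eq:W}\;
Enter $[W\tilde Y_1],\dots,[W\tilde Y_{t_0}]$ in the histogram and erase the stored data\;
\For{$t>t_0$}{Add one to the counter of $[W\tilde Y_t]$\;}
On a request at any time $t\ge t_0$, \Return the midpoint of $\bigcap_{\Sigma\in\mathcal M}I_t(\Sigma)$\;
\caption{Online Histogram Estimator for the entry $(i,j)$}\label{alg}
\end{algorithm}

An update takes $O(1)$ operations per entry. Producing an output costs more than in \cite{ys23}, since the endpoints of the intersection are extrema over a set of dimension at most three. We state the guarantees for exact extrema. For the tuned rule, a search over $O(\xi^{-3})$ candidates adds $O(\xi)\sigma_{ij}$ to the error (Appendix~\ref{app:main}).

\section{Theoretical Analysis}
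We first bound the error of the covariance estimate, then show that the bound cannot be improved, and finally apply it to the precision matrix. All proofs are in the Appendix.

\subsection{Robust Covariance}
Our first result evaluates the modulus \eqref{eq:B}.

\begin{theorem}\label{thm:B}
We have $B(\eta)\le\pi\eta$ for all $\eta\ge0$. On $[0,1/2)$ the function $B$ is continuous and satisfies
\begin{equation}\label{eq:closed}
B(\eta)\ge\frac{\sin(\pi\eta)}{\sqrt{1+\sin^2(\pi\eta)}},
\end{equation}
with equality for all $\eta\le1/16$.
\end{theorem}

For $\eta\le1/16$, the hardest case is thus a pair of models with unit variances and correlations $\pm\sin(\pi\eta)$.

The next two lemmas justify the initialization and the histogram. Call a frame \emph{good} if $\Sigma^*\in\mathcal M$.

\begin{lemma}\label{lem:init}
There are at most $J=(1+\log_2\Lambda)^2(2\Lambda+1)$ good frames. If $t_0\ge32\log(8/\delta)/(1-2\eta)^2$, then with probability at least $1-\delta/2$ over the clean data, every corruption with $\eta_{t_0}\le\eta$ produces a good frame.
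\end{lemma}

\begin{lemma}\label{lem:grid}
For every $\Lambda\ge1$ and $\gamma\in(0,1)$ there are $L$ and $h$, with $J\le K\le C(\Lambda)\gamma^{-1}\log(2/\gamma)$, such that for every frame and all $\Sigma,\Sigma'\in\mathcal M$,
\[
V(\Sigma,\Sigma')\le(1+\gamma)\max_{A\in\mathcal A}|P_\Sigma(A)-P_{\Sigma'}(A)| .
\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\eta\in[0,1/2)$, $\gamma,\delta\in(0,1)$ and $t_0\ge32\log(8/\delta)/(1-2\eta)^2$. After time $t_0$, Algorithm~\ref{alg} keeps a frame and at most $K\le C_\eta\gamma^{-1}\log(2/\gamma)$ counters, where $C_\eta$ is an absolute constant for $\eta\le1/4$. For each $(i,j)$, with probability at least $1-\delta$ over the clean data, the following hold simultaneously for all $t\ge t_0$ and all corruptions with $\eta_{t_0}\le\eta$.
\begin{itemize}
\item[(a)] If $\eta_t\le\eta$, the tuned rule satisfies
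\[
|\hat S_{ij,t}-S^*_{ij}|\le\sigma_{ij}\,B\big((1+\gamma)(\eta+\epsilon_t)\big)\le(1+\gamma)\,\pi\,\sigma_{ij}\,(\eta+\epsilon_t).
\]
\item[(b)] If $r_t'=(1+\gamma)(\eta_t+\epsilon_t)<1/5$, the adaptive rule satisfies
\[
|\hat S_{ij,t}-S^*_{ij}|\le\sigma_{ij}\,\frac{\pi r'_t}{1-5r'_t}.
\]
\end{itemize}
\end{theorem}

Neither bound involves $t_0$. The frame only has to be correct up to a constant factor, and its error does not carry over to the estimate. Every $t_0$ permitted in \cite{ys23} is permitted here: that paper needs $t_0>3\log(8/\delta)/(2\eta)>48\log(8/\delta)$, whereas $37\log(8/\delta)$ suffices for us when $\eta<1/32$.

Part (b) depends on the corruption that has actually occurred. One may run the algorithm with the conservative value $\eta=1/4$ and still obtain the leading term $(1+\gamma)\pi\eta_t$. In particular, on the event of the theorem, the adaptive estimate converges to $S^*_{ij}$ whenever $\eta_t\to0$.

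A union bound gives a statement for the whole matrix.

\begin{corollary}\label{cor:F}
Use the tuned rule, with $\delta/p^2$ in place of $\delta$ in \eqref{eq:eps} and in the condition on $t_0$. Suppose that $\eta_t\le\eta$ for all $t\ge t_0$. With probability at least $1-\delta$, Theorem~\ref{thm:main}(a) holds for all $i,j$ and all $t\ge t_0$, and hence
\[
\|\hat S_t-S^*\|_F\le B(r_t)\sqrt{\|S^*\|_F^2+(\trace S^*)^2}.
\]
\end{corollary}

Refining the grid from time to time removes both the factor $1+\gamma$ and the initialization.

\begin{corollary}\label{cor:as}
Let $\eta\in[0,1/2)$ and let $\bar K(t)\ge0$ be any nondecreasing unbounded function. There is a deterministic online estimator, with at most $\bar K(t)$ counters per entry at time $t$, that has the following property. For every $S^*$ and every adversary with $\eta_t\le\eta$ for all large $t$, almost surely
\[
\limsup_{t\to\infty}\ \max_{i,j}\frac{|\hat S_{ij,t}-S^*_{ij}|}{\sigma_{ij}}\le B(\eta).
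\]
\end{corollary}

\subsection{Lower Bounds}
In this subsection an estimator may be randomized and may store all of the data.

\begin{theorem}\label{thm:low}
Let $p\ge2$, $\eta\in(0,1/2)$, $\beta<B(\eta)$ and $t_0\ge1$. There is $c=c(\eta,\beta,t_0)>0$, with $c\to1/2$ as $t_0\to\infty$, such that the following holds. For every estimator there are a covariance $S^*$ and an adversary, which does not look at future data and keeps $\eta_t\le\eta$ for all $t\ge t_0$, for which
\[
\Prob\Big(\limsup_{t\to\infty}|\hat S_{12,t}-S^*_{12}|>\beta\sigma_{12}\Big)\ge c .
\]
The same is true with the error at any fixed time in place of the limit superior.
\end{theorem}

By Corollary~\ref{cor:as} and Theorem~\ref{thm:low}, $B(\eta)$ is exactly the smallest limiting error that can be guaranteed almost surely, online or offline. The closed form of Theorem~\ref{thm:B} covers the whole range $\eta<1/32$ studied in \cite{ys23}.

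The dependence of $\epsilon_t$ on $t$ and $\delta$ is also of the right order. This is a classical phenomenon, and our proof follows the argument of Farrell \cite{farrell64}.

\begin{proposition}\label{prop:lil}
Let $p\ge2$ and $\delta\le1/8$. Suppose that an estimator and numbers $\xi_t>0$ satisfy
$\Prob(|\hat S_{12,t}-S^*_{12}|\le\sigma_{12}\xi_t\text{ for all }t\ge t_0)\ge1-\delta$
on clean data, for every $S^*$. Then
\[
\xi_t\ge\min\Big\{\frac18,\sqrt{\frac{\log(1/(4\delta))}{32t}}\Big\}\quad(t\ge t_0),\qquad
\limsup_{t\to\infty}\xi_t\sqrt{\frac{t}{\log\log t}}>0 .
\]
\end{proposition}

\subsection{Robust Sparse Precision Matrix}
The estimates $\hat S_t$ can be passed to the online alternating minimization algorithm of \cite{ys23}, whose tracking bound is expressed through the errors in Corollary~\ref{cor:F}. They can also be passed to CLIME, and the standard argument of \cite{clime,lt} then bounds the distance to $\theta^*=(S^*)^{-1}$ at all times.

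Suppose that bounds $M\ge\max_j\sum_i|\theta^*_{ij}|$ and $\bar\sigma\ge\max_{i,j}\sigma_{ij}$ are known. Let the $j$-th column of $\hat\theta_t$ minimize $\|v\|_1$ subject to $\|\hat S_tv-e_j\|_\infty\le M\bar\sigma B(r_t)$, where $e_j$ is the $j$-th coordinate vector.

\begin{corollary}\label{cor:prec}
On the event of Corollary~\ref{cor:F}, for all $t\ge t_0$,
\[
\max_{i,j}|\hat\theta_{ij,t}-\theta^*_{ij}|\le2M^2\bar\sigma B(r_t).
\]
If all nonzero entries of $\theta^*$ exceed twice this bound in magnitude, then thresholding $\hat\theta_t$ at the bound recovers the graph exactly.
\end{corollary}

We do not claim that Corollaries~\ref{cor:F} and~\ref{cor:prec} are optimal for their respective losses.

\section{Numerical Comparison}
The table evaluates the limiting guarantees, in units of $\sigma_{ij}$. It reports formulas, not simulations. For \eqref{eq:ys} we take the most favorable case $t_0\to\infty$, which gives $\frac{43}{3}\sqrt\eta$.

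\begin{center}
\begin{tabular}{l|cccc}
$\eta$ & $0.001$ & $0.01$ & $0.03$ & $1/16$\\\hline
Bound \eqref{eq:ys} & $0.453$ & $1.43$ & $2.48$ & not covered\\
Exact limit $B(\eta)$ & $0.00314$ & $0.0314$ & $0.0937$ & $0.191$
\end{tabular}
\end{center}

Equality in \eqref{eq:closed} does not extend to all $\eta<1/2$. Two univariate models with variances $1$ and $49$ have $V\approx0.7296$ and $R\approx0.6788$, and they are limits of bivariate pairs (Appendix~\ref{app:B}). At $\eta=0.365$ the right-hand side of \eqref{eq:closed} is only about $0.6736$.

\section{Conclusion and Future Work}
We have identified the exact entrywise error caused by arbitrary corruption of a Gaussian stream, and shown that an online estimator attains it with very slowly growing memory. Our argument uses the Gaussian form of the data, whereas the proof of \eqref{eq:ys} relies only on variances. The constant in our bound on $K$ is large, and we have not tried to reduce it. Natural next steps are a practical choice of grid, the largest $\eta$ for which the closed form holds, and the corresponding limit for entries of the precision matrix.

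\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:B}}\label{app:B}
Consider first unit variances and correlations $\pm\rho$, with $\rho=\sin(\pi\eta)$. The first density exceeds the second exactly where $x_1x_2>0$. By (F1), $V=\frac2\pi\arcsin\rho=2\eta$. Since $R=\rho/\sqrt{1+\rho^2}$, this proves \eqref{eq:closed}.

Now take any pair $\Sigma,\Sigma'$. Write $\sigma,\sigma'$ for the two values of $\sigma(\cdot)$, and put
\[
\vartheta=\frac\pi2V,\qquad b(\vartheta)=\frac{\sin\vartheta}{\sqrt{1+\sin^2\vartheta}} .
\]
Since $b$ is increasing, both upper bounds on $B$ follow from
\begin{equation}\label{eq:goal}
R\le\vartheta\quad\text{always},\qquad R\le b(\vartheta)\quad\text{if }\vartheta\le\pi/16 .
\end{equation}

\paragraph{Diagonalization.}
There are an invertible $N$ and $D=\diag(\lambda_1,\lambda_2)$, with $|\lambda_k|<1$, such that
\[
\Sigma=N(I+D)N^T,\qquad\Sigma'=N(I-D)N^T .
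\]
After exchanging the matrices or the indices if necessary, $\lambda_1\ge|\lambda_2|$. Write $\lambda_1=m+\rho$ and $\lambda_2=m-\rho$, so that $m,\rho\ge0$. Let $u,v$ be the rows of $N$ and let $w_k=u_kv_k$. For the matrix $N\diag(\alpha_1,\alpha_2)N^T$, expansion gives
\begin{equation}\label{eq:sig}
\mu=\alpha_1w_1+\alpha_2w_2,\qquad
\sigma^2=2\alpha_1^2w_1^2+2\alpha_2^2w_2^2+\alpha_1\alpha_2(u_1v_2+u_2v_1)^2 .
\end{equation}
If $w=0$ then $R=0$. Otherwise we rescale $N$ so that $\|w\|=1$, which changes neither $R$ nor $V$.

\paragraph{Upper bounds on $R$.}
In an orthonormal basis whose first vector is $w$, the vectors $(I\pm D)w$ have coordinates $(1\pm w^TDw,\ \pm2\rho w_1w_2)$. Reflect one of them in the first axis and apply the triangle inequality. Together with \eqref{eq:sig}, this gives
\[
\sigma+\sigma'\ge\sqrt2\,\big(\|(I+D)w\|+\|(I-D)w\|\big)\ge2\sqrt2\,\sqrt{1+4\rho^2w_1^2w_2^2}.
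\]
Let $w_\pm=(w_1\pm w_2)/\sqrt2$. Then $w_+^2+w_-^2=1$ and $2w_1w_2=2w_+^2-1$, so
\begin{equation}\label{eq:R0}
R^2\le\frac{(\lambda_1w_1+\lambda_2w_2)^2}{2(1+4\rho^2w_1^2w_2^2)}=\frac{(\rho w_-+mw_+)^2}{1+\rho^2(1-2w_+^2)^2}.
\end{equation}
The last denominator is at least $1$. It is also at least $1+\rho^2(1-4w_+^2)=(1+\rho^2)w_-^2+(1-3\rho^2)w_+^2$. The Cauchy--Schwarz inequality therefore yields
\begin{align}
R^2&\le\rho^2+m^2=(\lambda_1^2+\lambda_2^2)/2,\label{eq:R1}\\
R^2&\le\frac{\rho^2}{1+\rho^2}+\frac{m^2}{1-3\rho^2}\qquad\text{if }\rho^2<1/3.\label{eq:R2}
\end{align}

\paragraph{A first lower bound on $V$.}
Total variation is invariant under invertible linear maps. Apply $N^{-1}$ and divide the $k$-th coordinate by $\sqrt{1-\lambda_k^2}$. This shows that $V$ is the distance between
\[
P_+=\mathcal N(0,(I-D)^{-1})\qquad\text{and}\qquad P_-=\mathcal N(0,(I+D)^{-1}).
\]
Let $f(y)=(2\pi y)^{-1/2}e^{-y/2}$ be the $\chi_1^2$ density. The event $\{x_1^2>1\}$ gives $V\ge\int_{1-\lambda_1}^{1+\lambda_1}f$. By Leibniz's rule $f^{(4)}\ge0$, so $f$ lies above its cubic Taylor polynomial at $1$. Since $f(1)=(2\pi e)^{-1/2}$ and $f''(1)=\frac32f(1)$,
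\begin{equation}\label{eq:V1}
\vartheta\ge\sqrt{\frac{\pi}{2e}}\ \lambda_1\Big(1+\frac{\lambda_1^2}{4}\Big).
\end{equation}

\paragraph{Case 1: $m\ge\rho/2$.}
We claim that $R\le\frac{\sqrt5}{3}\lambda_1$. There are three possibilities.
\begin{itemize}
\item If $\lambda_2\le0$, then $|\lambda_2|\le\lambda_1/3$, and the claim follows from \eqref{eq:R1}.
\item If $\lambda_2>0$ and $w_1w_2<0$, then $|\lambda_1w_1+\lambda_2w_2|\le\lambda_1$, and \eqref{eq:R0} gives $R\le\lambda_1/\sqrt2$.
\item If $\lambda_2>0$ and $w_1w_2\ge0$, then $\sigma(\cdot)\ge\sqrt2|\mu(\cdot)|$ gives $\sigma+\sigma'\ge2\sqrt2(|w_1|+|w_2|)$, and again $R\le\lambda_1/\sqrt2$.
\end{itemize}
As $1/\sqrt2<\sqrt5/3$, the claim holds. Inserting it in \eqref{eq:V1}, and using $\frac3{\sqrt5}\sqrt{\pi/(2e)}>1.019$, we get
\[
\vartheta\ge1.019\,R\,(1+0.45R^2).
\]
In particular $R\le\vartheta$.

Suppose that $\vartheta\le\pi/16$, so that $\vartheta^2<0.04$. Then $b=b(\vartheta)$ satisfies $b\ge\vartheta(1-\frac16\vartheta^2)(1-\frac12\vartheta^2)\ge\vartheta(1-\frac23\vartheta^2)\ge0.97\vartheta$. Hence
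\[
1.019\,b\,(1+0.45b^2)\ge1.019\,\vartheta\,(1-\tfrac23\vartheta^2)(1+0.4\vartheta^2)\ge1.019\,\vartheta\,(1-0.3\vartheta^2)\ge\vartheta .
\]
The last two displays give $R\le b$.

\paragraph{Case 2: $m<\rho/2$.}
This case contains the extremal pair, so we need a lower bound on $V$ that is exact at $m=0$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$, and let $\E$ refer to it. Then $Z=\|x\|^2/2$ is standard exponential. The angle $\phi$ defined by $\cos\phi=(x_1^2-x_2^2)/\|x\|^2$ is uniform on $[0,\pi]$ and independent of $Z$. Set
\[
\kappa=\big((1-\lambda_1^2)(1-\lambda_2^2)\big)^{1/4},\qquad
\tau=\tfrac12(\artanh\lambda_1+\artanh\lambda_2),\qquad
Q=Z(m+\rho\cos\phi)-\tau .
\]
The densities of $P_\pm$ are $\kappa e^{\pm Q}\varphi$, so $V=\kappa\,\E|\sinh Q|$. Also $\tau\ge m$, because $\artanh y-y$ is odd and increasing and $\lambda_1\ge-\lambda_2$.

Let $\chi=\sign\cos\phi$. We have $|\sinh Q|-\chi\sinh Q\ge|Q|-\chi Q$ pointwise, and $\E[\chi Q]=2\rho/\pi$. Therefore
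\begin{equation}\label{eq:split}
\vartheta\ge\frac\pi2\,\kappa\,\E[\chi\sinh Q]+\kappa\Big(\frac\pi2\E|Q|-\rho\Big).
\end{equation}

For the first term, $\kappa\E[\chi\sinh Q]=P_+(|x_1|>|x_2|)-P_-(|x_1|>|x_2|)$. Under $P_\pm$, the variables $x_1+x_2$ and $x_1-x_2$ have correlation $\pm\rho/(1\mp m)$. Put $\omega=\arcsin\rho$. By (F1) and the convexity of $\arcsin$ on $[0,1]$, the first term of \eqref{eq:split} is
\begin{equation}\label{eq:cone}
\frac12\Big(\arcsin\frac{\rho}{1-m}+\arcsin\frac{\rho}{1+m}\Big)\ge\arcsin\frac{\rho}{1-m^2}\ge\omega+\frac{\rho m^2}{\sqrt{1-\rho^2}} .
\end{equation}

For the second term, note that for real $y,z$ and $|\alpha|\le\pi/2$,
\[
\frac12\int_0^\pi|y+z\cos\phi|\,d\phi\ge\frac12\Big(\int_0^{\pi/2+\alpha}-\int_{\pi/2+\alpha}^\pi\Big)(y+z\cos\phi)\,d\phi=y\alpha+z\cos\alpha .
\]
We apply this conditionally on $Z$, with
\[
y=mZ-\tau,\qquad z=\rho Z,\qquad\alpha=\frac m\rho\,(1-4e^{-Z}).
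\]
This is allowed because $|\alpha|\le3/2$. From $\E e^{-kZ}=(1+k)^{-1}$ and $\E Ze^{-kZ}=(1+k)^{-2}$ we obtain
\[
\E[1-4e^{-Z}]=-1,\qquad\E[Z(1-4e^{-Z})]=0,\qquad\E[Z(1-4e^{-Z})^2]=\tfrac79 .
\]
With $\cos\alpha\ge1-\alpha^2/2$ and $\tau\ge m$, it follows that
\[
\frac\pi2\E|Q|\ge\rho+\frac{m\tau}{\rho}-\frac{7m^2}{18\rho}\ge\rho+\frac{11m^2}{18\rho}.
\]
Combining this with \eqref{eq:split} and \eqref{eq:cone} gives the key estimate
\begin{equation}\label{eq:key}
\vartheta\ge\omega+\frac{m^2}{\rho}\Big(\frac{\rho^2}{\sqrt{1-\rho^2}}+\frac{11}{18}\kappa\Big).
\end{equation}

To prove the first part of \eqref{eq:goal}, note that $m<\rho/2$ implies
\[
\kappa\ge\kappa^4\ge1-2(\rho^2+m^2)\ge1-\tfrac52\rho^2,\qquad\omega\ge\rho+\tfrac16\rho^3\ge\rho+\tfrac23\rho m^2 .
\]
Hence, by \eqref{eq:key} and \eqref{eq:R1},
\[
\vartheta\ge\rho+\frac{m^2}{\rho}\Big(\frac53\rho^2+\frac{11}{18}-\frac{55}{36}\rho^2\Big)\ge\rho+\frac{m^2}{2\rho}\ge\sqrt{\rho^2+m^2}\ge R .
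\]

For the second part, let $\vartheta\le\pi/16$. By \eqref{eq:key}, $\omega\le\vartheta$, so $\rho^2\le\sin^2(\pi/16)<0.0381$. In this range
\[
\big(\kappa\sqrt{1-\rho^2}\big)^4\ge(1-\tfrac52\rho^2)(1-\rho^2)^2\ge1-\tfrac92\rho^2\ge(1-\tfrac32\rho^2)^4,
\]
and therefore $\rho^2+\frac{11}{18}\kappa\sqrt{1-\rho^2}\ge\frac{11}{18}$.

The function $g=b^2$ has $g'(y)=\sin2y/(1+\sin^2y)^2$. Its second derivative has the sign of $(1+\sin^2y)\cos2y-\sin^22y$, which is positive on $[0,\pi/16]$. Using the tangent at $\omega$ and \eqref{eq:key},
\[
b(\vartheta)^2\ge\frac{\rho^2}{1+\rho^2}+\frac{2\rho\sqrt{1-\rho^2}}{(1+\rho^2)^2}(\vartheta-\omega)\ge\frac{\rho^2}{1+\rho^2}+\frac{11\,m^2}{9(1+\rho^2)^2}.
\]
Finally, $\frac{11}9(1-3\rho^2)>1.08>(1+\rho^2)^2$. By \eqref{eq:R2}, the right-hand side is at least $R^2$. This proves \eqref{eq:goal}.

\paragraph{Continuity.}
The distance $V$ is a continuous function of $\lambda\in(-1,1)^2$ alone, and it tends to $1$ at the boundary of the square. The ratio $R$ is unchanged when $u$ or $v$ is rescaled. By \eqref{eq:sig} it extends continuously to all $\lambda$ and all unit vectors $u,v$, including parallel ones. Its maximum $\bar R(\lambda)$ over $u,v$ is thus continuous, and for $\eta<1/2$,
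\[
B(\eta)=\max\{\bar R(\lambda):V(\lambda)\le2\eta\}
\]
is a maximum over a compact set. Compactness gives continuity from the right.

For continuity from the left, let $\lambda\ne0$ and $0<s<1$. Multiplying by $\sqrt s$ and adding independent $\mathcal N(0,(1-s)I)$ noise turns $\mathcal N(0,I\pm D)$ into $\mathcal N(0,I\pm sD)$. Convolution with a positive density strictly reduces the $L^1$ norm of a continuous function that takes both signs. Hence $V(s\lambda)<V(\lambda)$, while $\bar R(s\lambda)\to\bar R(\lambda)$ as $s\to1$. \qed

\paragraph{Two by-products.}
Inequality \eqref{eq:V1} bounds $\lambda_1$ in terms of $V$. Identity \eqref{eq:sig} shows that $\sigma/\sigma'$ and $\sigma'/\sigma$ are at most $(1+\lambda_1)/(1-\lambda_1)$. Thus
\begin{equation}\label{eq:by}
\lambda_1\le\tfrac52V,\qquad\text{and}\qquad\sigma+\sigma'\le\frac{2\min(\sigma,\sigma')}{1-\frac52V}\quad\text{if }V<\tfrac25 .
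\end{equation}

Next, a variance $s$ can be represented by the matrix $\left[\begin{smallmatrix}s&s\\s&s+\varepsilon\end{smallmatrix}\right]$. For a pair of variances this preserves $V$, $\lambda_1$ and $\mu$, and it preserves $\sigma$ in the limit $\varepsilon\to0$. So \eqref{eq:by} and the inequality $R\le B(V/2)$ also hold for $q=1$.

\section{Proof of Lemma \ref{lem:init}}
We treat $q=2$; for $q=1$ only the statements about $a$ are needed. Write $Y=s\,[g_1,\ \beta g_1+\zeta g_2]^T$, where $s,\zeta>0$ and $g_1,g_2$ are independent standard Gaussians. Then $W\Sigma^*W^T=FF^T$, with
\[
F=\frac sa\,F_0,\qquad F_0=\begin{bmatrix}1&0\\\beta/c-n&\zeta/c\end{bmatrix}.
\]
For a good frame, the singular values of $F$ lie in $[\Lambda^{-1/2},\Lambda^{1/2}]$. So do its diagonal entries, which are its eigenvalues. This leaves at most $1+\log_2\Lambda$ values of $a$ and, for each, at most as many values of $c$. The off-diagonal entry then gives $|\beta/c-n|\le\Lambda$. Hence there are at most $J$ good frames.

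Apply (F2), with $x=\nu/2$, to the clean values of $|y_1|$ and of $y_2/y_1$. Since $t_0\ge2\nu^{-2}\log(8/\delta)$, both conclusions hold with probability at least $1-\delta/2$. Consider an interval, or the complement of an interval, that contains at least half of the observed values of one of these statistics. It contains at least a fraction $\frac12-\eta=2\nu$ of the clean values, so its true probability is at least $\nu$.

We apply this to the two sides of each median. Since $\Prob(|g_1|\le y)\le y$ and $\Prob(|g_1|\ge y)\le1/y$, we get $\nu\le a_0/s\le1/\nu$. The ratio $y_2/y_1$ equals $\beta+\zeta U$, where $U$ is standard Cauchy, with density at most $1/\pi$ and $\Prob(|U|\ge y)\le1/y$. Hence
\[
|\beta_0-\beta|\le\zeta/\nu,\qquad\nu\zeta\le c_0\le|\beta_0-\beta|+\zeta/\nu\le2\zeta/\nu .
\]
After rounding,
\[
\nu/2\le s/a\le1/\nu,\qquad\nu/4\le\zeta/c\le1/\nu,\qquad|\beta/c-n|\le\nu^{-2}+\tfrac12 .
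\]
As $\nu\le1/4$, we have $\|F_0\|_F\le2\nu^{-2}$ and $\|F_0^{-1}\|_F=\|F_0\|_F/\det F_0\le8\nu^{-3}$. Therefore $\|F\|\le2\nu^{-3}$ and $\|F^{-1}\|\le16\nu^{-4}=\Lambda^{1/2}$, so the frame is good. \qed

\section{Proof of Lemma \ref{lem:grid}}
By a change of variables we may take $W=I$. Below, $C$ and $c$ are positive constants that depend only on $\Lambda$ and may change from line to line, and $h\le1$. Let $\Delta$ be the density of $\mathcal N(0,\Sigma)$ minus that of $\mathcal N(0,\Sigma')$.

In the notation of Appendix~\ref{app:B}, $\Sigma-\Sigma'=2NDN^T$ and $NN^T=(\Sigma+\Sigma')/2\preceq\Lambda I$. By \eqref{eq:by}, $\|\Sigma-\Sigma'\|\le5\Lambda V$. On the convex set $\mathcal M$, differentiate the Gaussian density and its gradient with respect to the covariance. The result is the density times a polynomial in $x$ of bounded degree and with bounded coefficients. Integrating along the segment from $\Sigma'$ to $\Sigma$ gives
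\begin{equation}\label{eq:Delta}
|\Delta(x)|+\|\nabla\Delta(x)\|\le CVe^{-c\|x\|^2}.
\end{equation}

The set $A=\{\Delta>0\}$ has the form $\{x^THx>\tau\}$, so $A\cap\mathcal G\in\mathcal A$. Let $E=\{x:\mathbf 1_A(x)\ne\mathbf 1_A([x])\}$. Then
\[
P_\Sigma(A\cap\mathcal G)-P_{\Sigma'}(A\cap\mathcal G)=\int\Delta(x)\mathbf 1_A([x])\,dx=V-\int_E|\Delta| .
\]
By \eqref{eq:Delta}, the part of $E$ outside $[-L,L]^q$ contributes at most $CVe^{-cL^2}$ to the last integral. Let $E_0$ be the remaining part. For $x\in E_0$, exactly one of $\Delta(x)$ and $\Delta([x])$ is positive, so
\[
|\Delta(x)|\le|\Delta(x)-\Delta([x])|\le CVhe^{-c\|x\|^2}.
\]

To bound the size of $E_0$, pass from $x$ to $[x]$ by rounding one coordinate at a time. For $x\in E_0$, the indicator $\mathbf 1_A$ changes at one of these steps. Since $A$ is defined by a quadratic inequality, its intersection with a line has at most two boundary points. Thus, when the other coordinate of $x$ is fixed, the values of the rounded coordinate for which a change occurs have total length at most $2h$. By Fubini's theorem, $\int_{E_0}e^{-c\|x\|^2}dx\le Ch$.

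Altogether $\int_E|\Delta|\le CV(h^2+e^{-cL^2})$. Take $h$ to be a small constant times $\sqrt\gamma$. Take $L\in h\mathbb Z$ to be, up to rounding, a large constant times $\sqrt{\log(2/\gamma)}$. Then $\int_E|\Delta|\le\gamma V/2$ and $J\le K\le C\gamma^{-1}\log(2/\gamma)$. The lemma follows because $(1+\gamma)(1-\gamma/2)\ge1$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The memory bound is that of Lemma~\ref{lem:grid}, and $\Lambda\le16^8$ when $\eta\le1/4$.

\paragraph{The intervals have a common point.}
For closed intervals it suffices to show that any two meet. Take two candidates with finite widths, and let $d,d'$ be their misfits. By Lemma~\ref{lem:grid} and the triangle inequality, $V\le d+d'$.

For the tuned rule, $V\le2r_t$. The definition of $B$ then gives $|\mu-\mu'|\le(\sigma+\sigma')B(r_t)$, as required.

For the adaptive rule, let $\bar d=(d+d')/2<1/5$. Theorem~\ref{thm:B}, \eqref{eq:by} and the convexity of $\psi$ give
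\[
|\mu-\mu'|\le\pi\bar d\,(\sigma+\sigma')\le2\min(\sigma,\sigma')\,\psi(\bar d)\le\sigma\psi(d)+\sigma'\psi(d').
\]

Consequently, whenever the frame is good, the output lies in $I_t(\Sigma^*)$:
\begin{equation}\label{eq:det}
|\hat S_{ij,t}-S^*_{ij}|\le\sigma_{ij}\,\psi(d_t(\Sigma^*)).
\end{equation}

\paragraph{The true covariance has a small misfit.}
The adversary can make the frame depend on future data, so we control all good frames at once. Fix a good frame $W$ and a set $A\in\mathcal A$, and let $U_k=\mathbf 1_A([WY_k])$. For $2^{l-1}\le t<2^l$, definition \eqref{eq:eps} gives
\[
(t\epsilon_t)^2\ge2^{l-1}\log(8K^5l^2/\delta).
\]
By (F3) with $n=2^l$, the probability that $|t^{-1}\sum_{k\le t}U_k-\E U_1|>\epsilon_t$ for some such $t$ is at most $\delta/(4K^5l^2)$. By Lemma~\ref{lem:init} and (F4), there are at most $JK^4\le K^5$ pairs $(W,A)$. Summing over these pairs and over $l\ge1$ gives a probability of at most $\pi^2\delta/24<\delta/2$.

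Exclude this event and the failure event of Lemma~\ref{lem:init}. Both depend only on the clean data. The selected frame is then good. Corruption changes each $\hat P_t(A)$ by at most $\eta_t$, so
\[
d_t(\Sigma^*)\le(1+\gamma)(\eta_t+\epsilon_t)\qquad\text{for all }t\ge t_0 .
\]
Substituting in \eqref{eq:det} and using $B(r)\le\pi r$ proves (a) and (b). \qed

\paragraph{Finite search.}
Let $0<\xi\le1/10$. A regular grid for the entries of $W\Sigma W^T$ yields $O(\xi^{-3})$ elements of $\mathcal M$, with a constant depending on $\Lambda$, such that one of them, $\Sigma^\circ$, has $V(\Sigma^\circ,\Sigma^*)\le\xi$. Under the assumptions of (a), $d_t(\Sigma^\circ)\le r_t+2\xi$. By Theorem~\ref{thm:B} and \eqref{eq:by}, $\mu(\Sigma^\circ)$ and $\sigma(\Sigma^\circ)$ are within $O(\xi)\sigma_{ij}$ of their true values. The tuned rule on this finite set, with $r_t+2\xi$ in place of $r_t$, therefore has error at most $\sigma_{ij}(B(r_t+2\xi)+O(\xi))\le\sigma_{ij}(\pi r_t+O(\xi))$.

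\section{Proofs of Corollaries \ref{cor:F} and \ref{cor:as}}
Corollary~\ref{cor:F} follows from a union bound over the entries and the identity $\sum_{i,j}\sigma_{ij}^2=\|S^*\|_F^2+(\trace S^*)^2$.

For Corollary~\ref{cor:as}, we work in stages $k=1,2,\dots$. Stage $k$ uses $W=I$, $\Lambda=k+1$, $\gamma=1/(k+1)$, and the grid of Lemma~\ref{lem:grid}, whose value of $K$ we denote by $K_k$. Set $K_0=0$ and choose integers $T_k\ge2$ with
\[
T_{k+1}\ge T_k^2,\qquad T_k\ge K_k,\qquad\bar K(T_k)\ge K_{k-1}+K_k .
\]
The histogram of stage $k$ is opened at time $T_k$, with all earlier observations recorded as $0$. It provides the output for $T_k^2\le t<T_{k+1}^2$ and is then erased. The output uses the tuned rule with
\[
r_t=\Big(1+\frac1{k+1}\Big)(\eta+2t^{-1/3}),
\]
and it is $0$ before time $T_1^2$. For $T_k\le t<T_{k+1}$, only stages $k-1$ and $k$ can be open, so the memory bound holds.

For large $k$, $\Sigma^*$ is a candidate. When stage $k$ provides the output, the observations it missed act as at most $T_k\le\sqrt t$ further corruptions, and $|\mathcal A|\le K_k^4\le t^2$. By (F3), the probability that the clean frequency of some $A\in\mathcal A$ deviates from its mean by more than $t^{-1/3}$ is at most $2t^2e^{-2t^{1/3}}$. This is summable in $t$. By the Borel--Cantelli lemma, almost surely $d_t(\Sigma^*)\le r_t$ for all entries and all large $t$. Now \eqref{eq:det} applies, and $B(r_t)\to B(\eta)$ by continuity. \qed

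\section{Proof of Theorem \ref{thm:low}}
By the continuity of $B$, there is a pair $\Sigma,\Sigma'$ with $V<2\eta$ and $R>\beta$. We compare the models $S^*=\diag(\Sigma,I_{p-2})$ and $S^*=\diag(\Sigma',I_{p-2})$. They share the last $p-2$ coordinates, which are never altered, and the internal randomness of the estimator.

Let $(Y_k,Y_k')$ be i.i.d. maximal couplings of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$, so that $\Prob(Y_k\ne Y'_k)=V$. Let $\tilde Y_k$ be $Y_k$ or $Y'_k$ according to an independent fair coin. Let $N_t$ count the times $k\le t$ with $\tilde Y_k\ne Y_k$, and let $N'_t$ count those with $\tilde Y_k\ne Y'_k$. Both counts are binomial with success probability $V/2<\eta$. Define
\[
G=\{\max(N_t,N'_t)\le\eta t\text{ for all }t\ge t_0\}.
\]
By the strong law of large numbers, $\Prob(G)\to1$ as $t_0\to\infty$, and $U=\sup_{t\ge0}(\max(N_t,N'_t)-\eta t)$ is finite almost surely. Choose $n$ with $\Prob(U\le\eta n)>0$. Requiring $Y_k=Y_k'$ in the first $n$ steps shows that
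\[
\Prob(G)\ge(1-V)^n\,\Prob(U\le\eta n)>0\qquad\text{for every }t_0 .
\]

In the first model, the adversary sees $Y_k$ and draws $\tilde Y_k$ from its conditional law. It makes the replacement unless doing so would raise its total above $\eta\max(k,t_0)$. In the second model it does the same starting from $Y'_k$. Both adversaries keep $\eta_t\le\eta$ for $t\ge t_0$. On $G$ neither skips a replacement, so the estimator sees the same stream in both models.

At each time, the common output has normalized error at least $R>\beta$ in one of the models. On $G$, this happens infinitely often in at least one of them. Both claims follow with $c=\Prob(G)/2$. \qed

\section{Proof of Proposition \ref{prop:lil}}
Let $\Prob_\rho$ denote the model with unit variances, $S^*_{12}=\rho\in[0,1/2]$, and no other correlations. Then $\sigma_{12}\le2$, with $\sigma_{12}=1$ at $\rho=0$. The relative entropy of $t$ samples of $\Prob_\rho$ with respect to $\Prob_0$ is $-\frac t2\log(1-\rho^2)\le t\rho^2$. If an event $E$ is determined by time $t$ and $\Prob_\rho(E)\ge1/2$, the data processing inequality gives $t\rho^2\ge\frac12\log(1/\Prob_0(E))-\log2$. That is,
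\begin{equation}\label{eq:cm}
\Prob_0(E)\ge\tfrac14e^{-2t\rho^2}.
\end{equation}

If $\xi_t\le1/8$, take $\rho=4\xi_t$ and $E=\{\hat S_{12,t}>\xi_t\}$. Then $\Prob_\rho(E)\ge1-\delta$ and $\Prob_0(E)\le\delta$, and \eqref{eq:cm} gives the first claim.

Suppose that the second claim fails. Put $t_k=100^k$ and $\rho_k=\sqrt{\log k/(2t_k)}$. For some $k_0$ and all $k\ge k_0$, we have $t_k\ge t_0$, $2\xi_{t_k}\le\rho_k/4$ and $\rho_{k+1}\le\rho_k/4$. Let $E_k$ be the event that $k$ is the first index $l\ge k_0$ with $\hat S_{12,t_l}>\rho_l/2$.

Under $\Prob_{\rho_k}$, with probability at least $1-\delta$, we have $\hat S_{12,t_l}\le\rho_k+\rho_l/4\le\rho_l/2$ for $k_0\le l<k$, and $\hat S_{12,t_k}\ge3\rho_k/4$. Thus $\Prob_{\rho_k}(E_k)\ge1/2$, and \eqref{eq:cm} gives $\Prob_0(E_k)\ge1/(4k)$. This is impossible, since the events $E_k$ are disjoint. \qed

\section{Proof of Corollary \ref{cor:prec}}
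Let $\ell=M\bar\sigma B(r_t)$. Every entry of $\hat S_t-S^*$ is at most $\ell/M$ in magnitude. The column $\theta^*_j$ is therefore feasible, so the minimizer $\hat\theta_j$ has $\|\hat\theta_j\|_1\le M$. It follows that
\[
\|S^*\hat\theta_j-e_j\|_\infty\le\|\hat S_t\hat\theta_j-e_j\|_\infty+\|(S^*-\hat S_t)\hat\theta_j\|_\infty\le2\ell .
\]
Multiplying by the symmetric matrix $\theta^*$ gives $\|\hat\theta_j-\theta^*_j\|_\infty\le2M\ell$. The statement on thresholding follows at once. \qed

\end{document}
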